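# Resilient Distributed Retrieval and Averaging: A Proof by Order of Acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safi and Dibaji showed that, in a strongly $(2f+1)$-robust digraph on $N$ nodes with $f$-local Byzantine adversaries, their algorithm lets every regular node retrieve all regular initial values in $2N-1$ steps. This paper proves that theorem by one short induction on the order in which nodes accept a value. The induction gives correctness, termination and the sharp deadline $\max\{1,N-2f-1\}$ together, and it also covers bounded delays and asynchrony. Exact averaging over the nodes that announce a value follows, provided each adversary initially announces either one common value or none. An example shows that the averaging claim is false for unrestricted adversaries.

## I. Introduction

A network that computes an average can be misled by a few compromised agents. One defense is to deliver each initial value reliably to every agent and then average locally. Safi and Dibaji [1], extending [2], do this with the Secure Accepting and Broadcasting Algorithm (SABA). It runs one copy of the Certified Propagation Algorithm (CPA) [3], [4] for each node. Their main result [1, Theorem 1] is that strong $(2f+1)$-robustness guarantees retrieval under $f$-local Byzantine attacks. Their averaging and asynchronous results are derived from it.

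Three kinds of proof are available for results of this type. Zhang and Sundaram [5, Theorem 4] observe that no false value is accepted, and then obtain a contradiction from the set of nodes that never accept. The proof in [1] uses this contradiction and adds a separate estimate of the running time. Tseng, Vaidya and Bhandari [6, Theorem 2] use induction on rounds, with one assertion for validity and another for termination. Their hypothesis is a partition condition, which must first be deduced from strong robustness. The third approach arranges the graph in levels and shows that the value passes from level to level, with validity proved separately [7]–[9].

Here the ordering is read off the execution. We list the nodes in the order in which they accept and examine only the next node on the list. It cannot be late, because robustness forces some remaining node to accept. It cannot be wrong, because its regular witnesses have already been examined. No validity invariant over all nodes, auxiliary graph condition or level construction is needed. The position in the list is itself the time bound, so one proof serves both synchronous and asynchronous networks.

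The earlier proofs are already short, and the saving lies in merging their parts. The count that finds $f+1$ regular nodes among $2f+1$ outside neighbors is taken from [5]. The first node of a set to accept is used in [6, Theorem 1], there to prove necessity. Induction on the order of completion is familiar from the analysis of Dijkstra's algorithm [10].

The retrieval theorem is proved at full strength. The averaging statement [1, Theorem 2] is false as written, so we prove a corrected form and give counterexamples to the original.

Section II fixes the model. Section III contains the proof and its consequences. Section IV shows that the deadline is sharp, Section V gives the counterexample for averaging, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Graph Theory

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a digraph without self-loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Write $\mathcal N_i^-$ and $\mathcal N_i^+$ for the in-neighbors and out-neighbors of $i$. We say that $i$ *hears* $j$ if $j\in\mathcal N_i^-$.

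**Definition 1** (Strong robustness [5], [1]). For $1\le r\le\lceil N/2\rceil$, the digraph is *strongly $r$-robust* if every nonempty $\mathcal S\subseteq\mathcal V$ has a member that hears at least $r$ nodes outside $\mathcal S$, or hears all nodes outside $\mathcal S$.

### B. Adversarial Model

The nodes are divided into a nonempty regular set $\mathcal R$ and an adversarial set $\mathcal A$. Adversaries may send arbitrary messages, different for different neighbors, or stay silent. A receiver knows which in-neighbor sent each message.

**Definition 2** ($f$-local model). The set $\mathcal A$ is *$f$-local* if every regular node hears at most $f$ of its members.

### C. Problem Statement

Each regular node $i$ has an initial value $x_i[0]$ in a known interval $\mathcal I$. Received values outside $\mathcal I$ are ignored. Taking $\mathcal I=\mathbb R$ removes this screening.

**Definition 3** (Retrieval and averaging). *Resilient distributed retrieval* is achieved when every regular node stores $x_\ell[0]$ under label $\ell$ for every $\ell\in\mathcal R$. *Resilient average consensus* is achieved when every regular state converges to
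$$x_a=\frac1{|\mathcal R|}\sum_{\ell\in\mathcal R}x_\ell[0].$$

## III. Resilient Distributed Averaging

### A. Resilient Distributed Retrieval

In SABA, a regular node $i$ has one memory entry for each label $1,\dots,\bar N$, where $\bar N\ge N$. At time $0$, entry $i$ holds $x_i[0]$ and the others are empty. The memory is persistent, so a filled entry keeps its value.

At each step $k\ge1$, the node reports its memory from time $k-1$ to its out-neighbors. At step $1$, it copies each in-neighbor's report of that neighbor's own entry. At later steps, it fills an empty entry if $f+1$ in-neighbors report the same value for it.

Thus SABA obeys the following rules with $\Delta=1$. They are all that the proof uses.

- **(R1) Opening.** A regular node first copies the values that its in-neighbors report under their own labels. This phase ends by time $\Delta$ and includes the initial value of every regular in-neighbor.
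- **(R2) Voting.** Afterwards, it fills an entry only with a value reported for that entry by $f+1$ in-neighbors. Regular nodes report only what they have already stored.
- **(R3) Progress.** If $f+1$ of its regular in-neighbors hold the same value in an entry at a time $t\ge\Delta$, then its own copy of that entry is filled by time $t+\Delta$.

A regular node $\ell$ is said to *announce* $x_\ell[0]$. An adversarial node *announces* $x$ if all its regular out-neighbors copy $x$ from it during the opening. Put
$$K=\max\{1,\;N-2f-1\}.$$

**Theorem 1.** Let $\mathcal D$ be strongly $(2f+1)$-robust, let $\mathcal A$ be $f$-local, and let the regular nodes obey (R1)–(R3). If $\ell$ announces $x$, then every regular node holds $x$ in entry $\ell$ from time $K\Delta$ on. In particular, SABA achieves resilient distributed retrieval by step $K$.

*Proof.* Say that a node *accepts* when it fills entry $\ell$. Let $\mathcal U$ be the set of regular nodes other than $\ell$ that do not hear $\ell$. All regular nodes outside $\mathcal U$ hold $x$ at time $\Delta$, so we may assume $\mathcal U\neq\emptyset$. List $\mathcal U$ as $u_1,\dots,u_q$ in order of acceptance, breaking ties arbitrarily and putting last any nodes that never accept. We show by induction that
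$$u_p\text{ holds }x\text{ at time }(p+1)\Delta .$$

Let $\mathcal S=\{u_p,\dots,u_q\}$. By induction, all regular nodes outside $\mathcal S$ hold $x$ at time $p\Delta$. No member of $\mathcal S$ hears $\ell\notin\mathcal S$, so by robustness some member hears $2f+1$ nodes outside $\mathcal S$. At least $f+1$ of these are regular. That member therefore accepts by time $(p+1)\Delta$, and hence so does $u_p$, which is first in $\mathcal S$. One of the $f+1$ reports on which $u_p$ acts comes from a regular node. This node accepted before $u_p$, so it lies outside $\mathcal S$ and its value is $x$. The induction is complete.

For $p=1$ we found $2f+1$ nodes outside $\mathcal U\cup\{\ell\}$. Hence $q+1\le N-2f-1$. ∎

Since $K\le N-1$, this contains [1, Theorem 1], whether or not time $0$ is counted as a step. Stopping the algorithm after the deadline does not affect the conclusion.

*Remark.* The pseudocode in [1] can also be read as allowing a vote to overwrite a filled entry. This makes no difference to Theorem 1. The first regular node to store a value other than $x$ under label $\ell$ would need a regular in-neighbor that had stored it earlier.

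### B. Synchronous Averaging

Let $\phi_i[k]$ be the mean of the filled entries of node $i$ at time $k$. The update rule of [1] is
$$x_i[k]=\epsilon_i x_i[k-1]+(1-\epsilon_i)\phi_i[k],\qquad 0\le\epsilon_i<1. \tag{1}$$
It continues after retrieval has stopped.

Call a label *mute* if it does not belong to a regular node and no regular node fills it during the opening. Unused labels are mute. So are the labels of adversaries that initially send nothing or send only values outside $\mathcal I$.

**Theorem 2.** Let $\mathcal D$ be strongly $(2f+1)$-robust and let $\mathcal A$ be $f$-local. Suppose that the regular nodes run SABA at least through step $K$ and apply (1).

i) Suppose that each adversary either announces a value or has a mute label. Its later behavior is arbitrary. Then every regular state converges to the mean $\bar x$ of the values announced by the nodes. If all adversarial labels are mute, then $\bar x=x_a$.

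ii) If $\mathcal I$ has finite length $L$, then under any adversarial behavior each regular state converges to a limit within $L|\mathcal A|/N$ of $x_a$. These limits may differ.

*Proof.* A mute label stays empty at all regular nodes, since the first to fill it would need a report from a regular node that had already done so.

i) By this observation and Theorem 1, $\phi_i[k]=\bar x$ for $k\ge K$. Then (1) gives
$$x_i[k]-\bar x=\epsilon_i\,(x_i[k-1]-\bar x),\qquad k>K,$$
so $x_i[k]\to\bar x$.

ii) Each entry is filled at most once. Thus $\phi_i[k]$ is eventually constant, and $x_i[k]$ converges to that constant as in i). The final memory consists of all regular values and $b\le|\mathcal A|$ further values in $\mathcal I$. Its mean differs from $x_a$ by at most $Lb/(|\mathcal R|+b)\le L|\mathcal A|/N$. ∎

For $f\ge1$, Definition 1 gives $N\ge5$, so $K\le N-3$. The $N-2$ steps prescribed in [1, Theorem 2] are then enough. Part i) also agrees with the convention in [1] that nodes broadcasting a fixed safe value count toward the average. A related convention is used in [11].

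### C. Asynchronous Averaging

As in [1], assume that each regular node updates at least once in every $\bar k$ steps and that delays are at most $\bar\tau$. The asynchronous algorithm, ASABA, has an opening phase of $\bar k+\bar\tau$ steps. By its specification in [1], this phase records the initial values of the regular in-neighbors. At each later update, a node votes on the packets most recently received from its in-neighbors and then broadcasts its memory.

**Corollary 1.** Under these timing assumptions, let $\mathcal D$ be strongly $(2f+1)$-robust and let $\mathcal A$ be $f$-local. Then ASABA achieves resilient distributed retrieval by time
$$2K(\bar k+\bar\tau)<(2N-1)(\bar k+\bar\tau).$$
If it runs at least that long and each regular node applies (1) at its own update times, then statements i) and ii) of Theorem 2 hold as well.

*Proof.* Take $\Delta=2(\bar k+\bar\tau)$. Rules (R1) and (R2) are part of the algorithm. For (R3), suppose that a regular in-neighbor of $i$ holds a value at time $t\ge\Delta$. Its packets sent up to time $t$ all arrive by $t+\bar\tau$, and its later packets carry the value. It sends a packet in $(t+\bar\tau,\,t+\bar\tau+\bar k]$. So from time $t+2\bar\tau+\bar k$ on, its most recently received packet at $i$ shows the value. Node $i$ updates within another $\bar k$ steps, which proves (R3).

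Theorem 1 now applies. The proof of Theorem 2 carries over along each node's infinite sequence of update times. ∎

This contains the asynchronous retrieval result [1, Theorem 5].

## IV. Topology Analysis

The deadline in Theorem 1 cannot be improved as a function of $N$ and $f$.

**Proposition 1.** For every $f\ge0$ and $N\ge\max\{2,4f+1\}$, there are a strongly $(2f+1)$-robust digraph on $N$ nodes and an $f$-local attack for which SABA does not achieve retrieval before step $K$.

*Proof.* Here $K=N-2f-1$. Take a set $\mathcal B$ of $2f$ nodes and further nodes $w_0,\dots,w_K$. Each node of $\mathcal B\cup\{w_0\}$ hears all other nodes. For $p\ge1$, node $w_p$ hears exactly $\mathcal B\cup\{w_{p-1}\}$.

A set meeting $\mathcal B\cup\{w_0\}$ has a member that hears everything outside it. In any other nonempty set, the member $w_p$ of least index hears $2f+1$ outside nodes. Thus the digraph is strongly $(2f+1)$-robust.

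Let $f$ nodes of $\mathcal B$ be silent adversaries. Node $w_1$ obtains the value of $w_0$ at step $1$. For $p\ge2$, node $w_p$ needs reports from all of its $f+1$ regular in-neighbors, including $w_{p-1}$. Hence $w_K$ obtains the value no earlier than step $K$. ∎

For $f=0$ this digraph needs $N-1$ steps. Give $w_0$ the value $1$ and all other nodes the value $0$. If SABA stops after $N-2$ steps, the state of $w_K$ stays at $0\neq x_a$. The step bound in [1, Theorem 2] therefore requires $f\ge1$.

## V. Example

The restriction on the opening messages in Theorem 2 i) cannot simply be dropped. Take the complete graph on five nodes, which is strongly $3$-robust, with $f=1$ and $\mathcal I=[0,4]$. Nodes $1,\dots,4$ are regular with initial value $0$. At step $1$, the adversarial node $5$ reports the value $i$ to node $i$ under its own label. It is silent afterwards.

Node $i$ stores $0,0,0,0,i$. No value under label $5$ ever has two supporters, so even overwriting would change nothing. By (1), $x_i[k]\to i/5$. Retrieval succeeds, but the regular nodes do not reach consensus. Thus [1, Theorem 2] fails for unrestricted Byzantine adversaries.

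Adding a detection procedure cannot guarantee the limit $x_a$ either, by a standard indistinguishability argument. On the same graph, run any deterministic algorithm with value $1$ at node $5$ and value $0$ elsewhere, and compare two executions.

- In the first, node $5$ is the adversary. It follows the algorithm but sends nothing to node $4$.
- In the second, node $4$ is the adversary. It follows the algorithm but discards everything from node $5$.

Node $1$ receives the same messages in both executions. Yet $x_a=0$ in the first and $x_a=1/4$ in the second.

## VI. Conclusion

For strongly $(2f+1)$-robust digraphs with $f$-local Byzantine adversaries, one induction on the order of acceptance proves the retrieval theorem of [1]. It gives the sharp synchronous deadline $\max\{1,N-2f-1\}$ and covers bounded delays and asynchrony. Exact averaging of the announced values follows when each adversary announces one value or none. Without that restriction, retrieval of the regular values remains correct, but agreement on an average can fail.
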